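# Multiple Measurement Vectors without Joint Support: The Optimal Rate of a Shared Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the multiple measurement vector (MMV) problem, one matrix measures $T$ correlated signals. We determine how many rows it needs when the signals have a known law but need not share a support. Suppose the rows of the signal matrix form a stationary, totally ergodic sequence with piecewise analytic laws. Then the optimal rate for exact recovery is the largest conditional information dimension along a subspace of $\mathbb R^T$, divided by the dimension of that subspace. Below this rate every matrix fails, and above it stable recovery is possible. If the signals are also stationary and weakly mixing in time, there is a dichotomy: either the rate is one for all $T$, or it decreases to the information dimension of the whole space-time field. Sparse signals fall in the second case. Finally, for i.i.d. rows with an arbitrary law of finite variance, we find the threshold for bounded noise sensitivity.**

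## I. Introduction

Video cameras, sensor arrays and hyperspectral imagers often apply the same hardware to a sequence of related signals $x_1,\dots,x_T\in\mathbb R^N$. With the signals as the columns of $X\in\mathbb R^{N\times T}$, the data are

$$Y=AX+Z, \tag{I.1}$$

where $A\in\mathbb R^{M\times N}$ is shared by all signals and $Z$ is noise. This is the *multiple measurement vector* (MMV) model.

Most of its theory assumes that the signals have a common sparse support. Durgin et al. [1] study weighted $\ell_{2,1}$ minimization under this assumption, with the aim of showing that prior information and additional measurement vectors both help. They leave open the case of time-varying signals without a joint support. That case is typical of video, where objects move and every pixel is eventually active.

In this work, we ask what the best possible matrix and decoder can achieve in that case. Counting the degrees of freedom of $X$ does not give the answer. If all rows of a perturbation $H$ lie in a subspace $V\subset\mathbb R^T$, then so do all rows of $AH$. Only $M\dim V$ numbers are therefore available to detect such perturbations. Our results show that this is the only obstruction.

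- For any piecewise analytic law, these subspace constraints determine the necessary number of rows up to an additive $T$ (Theorem 4.1). If the rows of $X$ are also stationary and totally ergodic, they give the exact optimal ratio $M/N$ for fixed $T$, and recovery above it can be made stable (Theorem 4.2).
- If the signals are also stationary in time, we compute the limit of this ratio as $T\to\infty$ (Theorem 4.3). For sparse, weakly mixing signals, *one fixed matrix attains the same limiting rate as an arbitrary linear measurement of the entire video*. No fully sampled initial frame is needed.
- For i.i.d. rows of finite variance, with no analyticity assumption, a formula of the same form gives the threshold for bounded noise sensitivity (Theorem 4.4).

Section II reviews related results, and Section III sets up the model. The theorems are stated in Section IV, illustrated in Section V and proved in Section VI. Section VII lists open questions.

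## II. Previous Work

For a single signal with i.i.d. entries drawn from a discrete-continuous mixture, Wu and Verdú showed that the optimal rate is the Rényi information dimension, both for exact recovery [2] and for bounded noise sensitivity [3]. Donoho, Javanmard and Montanari [4] attained it by spatial coupling. For general scalar laws, they proved bounded noise sensitivity above the upper MMSE dimension. Jalali and Poor [5] treated stationary sources. Alberti et al. [6] proved achievability for rectifiable laws and a converse for analytic laws, and our converse uses analyticity in the same way. These achievability results do not cover (I.1), because maps of the form $X\mapsto AX$ are very special linear maps of $X$.

When each signal has its own matrix, measurement bounds of Slepian–Wolf type are known for sparse ensembles and linearly correlated sources [7, 8]. For a shared matrix, jointly sparse signals have been studied through rank conditions [9] and through replica and message passing methods [10, 11, 12]. Precise asymptotics for convex decoders are given in [13]. Guarantees for changing supports typically assume an accurately recovered first frame [14, 15].

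The closest precedent for our rate formula is over finite fields. Lalitha et al. [16] express the rate of a common linear code for memoryless sources through conditional entropies normalized by subspace dimension. Subspace conditions of this kind also govern Brascamp–Lieb inequalities [17]. To our knowledge, neither the optimal rate of a shared real matrix nor its limit for long sequences was known.

## III. Problem Formulation

### A. Signal Model and Prior Information

A random vector $\xi$ is *piecewise analytic* if its law is a countable sum of measures, each having a density on an embedded real analytic submanifold $\mathcal M_j$. Points count as manifolds. The class includes sparse vectors with continuous amplitudes, countable mixtures of densities on subspaces, and their images under analytic maps.

Pieces of different dimensions are mutually singular. Two manifolds of equal dimension have the same tangent space at almost every common point. Hence the tangent space $\mathcal T(\xi)$ is a well-defined function of $\xi$, up to a null set. We put

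$$d(\xi)=\mathbb E\dim\mathcal T(\xi).$$

This is the Rényi information dimension of $\xi$ when $\lfloor\xi\rfloor$ has finite entropy.

Prior information is a random matrix $U$ with $N$ rows, which the decoder observes. It may contain a support estimate or the values of other frames. A decoder is a Borel function $\widehat X$ of $(Y,U)$, and it may depend on $A$ and on the law of $(X,U)$. The matrix $A$ does not depend on the realization of $(X,U)$.

When $(X,U)$ is piecewise analytic, the perturbations that are invisible to the prior information form the space

$$\mathcal T=\{H\in\mathbb R^{N\times T}:(H,0)\in\mathcal T(X,U)\}.$$

For a subspace $V\subset\mathbb R^T$, let $\mathcal T[V]$ consist of those $H\in\mathcal T$ whose rows all lie in $V$. Define the random number

$$m=\max_{V\ne0}\frac{\dim\mathcal T[V]}{\dim V}. \tag{III.1}$$

### B. The Rate of a Shared Matrix

For results as $N\to\infty$, we use the following condition.

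**Assumption A:** The rows of $(X,U)$ are the first $N$ terms of a stationary sequence whose finite blocks are piecewise analytic. The sequence is totally ergodic, i.e., every positive power of the shift is ergodic.

Independent identically distributed rows and mixing rows are totally ergodic. Writing $\mathcal T_N$ for $\mathcal T$, set

$$g(V)=\lim_{N\to\infty}\frac{\mathbb E\dim\mathcal T_N[V]}{N},\qquad R=\max_{V\ne0}\frac{g(V)}{\dim V}. \tag{III.2}$$

The limit and the maximum exist by Lemma 6.3, and $R\le1$. If $P$ is the orthogonal projection onto $V^\perp$, then Lemma 6.1 gives

$$\mathbb E\dim\mathcal T_N[V]=d(X,U)-d(XP,U).$$

Thus $g(V)$ is the information dimension per row that remains once $U$ and $XP$ are known. For i.i.d. rows, it is simply $g(V)=\mathbb E\dim(\mathcal T_1\cap V)$.

## IV. Theoretical Guarantees

We begin with a result for fixed $N$ and $T$, which needs neither independence nor stationarity.

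**Theorem 4.1:** Let $(X,U)$ be piecewise analytic and let $Z=0$.

1) For every $A$ and every decoder, $\Pr(\widehat X=X,\ M<m)=0$.

2) For Lebesgue almost every $A$, some decoder satisfies $\widehat X=X$ almost surely on the event
$$\mathcal E=\big\{M\ge\min\{m+T,\ 1+(m+1)\ln(1+mT)\}\big\}.$$
Moreover, for each $\eta>0$, the map $(X,U)\mapsto(AX,U)$ is bi-Lipschitz on a compact set of probability at least $\Pr(\mathcal E)-\eta$.

**Remark 4.1:** An additive term of order $T$ can be necessary. Let $X$ be a Gaussian skew-symmetric $T\times T$ matrix, so that $m=(T-1)/2$. If $M\le T-2$, then $A$ annihilates $uv^\top-vu^\top$ for two independent vectors $u,v\in\ker A$. By Lemma 6.1, recovery then has probability zero.

**Theorem 4.2:** Under Assumption A, fix $T$ and $\delta>0$, and let $M=\lfloor\delta N\rfloor$ with $N\to\infty$.

1) If $\delta<R$ and $Z=0$, then $\Pr(\widehat X=X)\to0$ for all matrices and decoders.

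2) If $\delta>R$ and $Z=0$, then almost every matrix has a decoder with $\Pr(\widehat X=X)\ge1-o(1)$.

3) If $\delta>R$, there are matrices with $\|A\|\le1$ and a constant $C$ independent of $N$ with the following property. With probability tending to one over $(X,U)$, for all $\varepsilon\ge0$ and all $Z$ with $\|Z\|_F\le\varepsilon$, a decoder that is given $\varepsilon$ achieves
$$\|\widehat X-X\|_F\le C\varepsilon.$$
This decoder applies one fixed map to blocks of a fixed size and then solves one $\ell_{2,1}$ minimization.

**Remark 4.2:** For $\varepsilon>0$, the fixed map can be replaced by a search in a precomputed table whose size is polynomial in $N$ and $1/\varepsilon$. The block size, the degree of this polynomial and $C$ depend on the law and on $\delta$. They may be very large.

**Remark 4.3:** If $U$ takes countably many values, then $\mathcal T=\mathcal T(X)$. Hence a support estimate, even a perfect one, does not change $R$. Prior information about values can change it, as Section V shows.

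We next let the number of signals grow. Consider a field $(X_{i,t})_{i,t\in\mathbb Z}$ that is stationary in both indices. Write $g_T$ and $R_T$ for the quantities (III.2) of $T$ consecutive signals, and put

$$d_T=g_T(\mathbb R^T),\qquad d_\infty=\lim_{T\to\infty}d_T/T=\inf_T d_T/T.$$

The number $d_\infty$ is the information dimension per entry of the field. By Lemmas 6.1 and 6.3, even a linear map acting jointly on all $NT$ entries needs $(d_\infty-o(1))NT$ measurements for exact recovery.

For a nonconstant real polynomial $p(z)=\sum_jp_jz^j$ with $p(0)\neq0$, let $V_p\subset\mathbb R^T$ be the solution space of the recurrence $\sum_jp_jv_{t+j}=0$. Define

$$\mu(p)=\lim_{T\to\infty}\frac{g_T(V_p)}{\deg p}.$$

This measures the freedom in temporal modes that persist forever. For example, $p=z-1$ corresponds to a static background.

**Theorem 4.3:** Let the field be stationary in both indices and satisfy Assumption A for every $T$, without prior information.

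1) The rate $R_T$ is nonincreasing in $T$, and
$$\lim_{T\to\infty}R_T=\max\Big\{d_\infty,\ \sup_p\mu(p)\Big\}. \tag{IV.1}$$

2) If the field is weakly mixing in time, then either $R_T=1$ for every $T$, or $R_T\to d_\infty$. The second alternative holds whenever $\Pr(X_{1,1}=0)>0$.

3) Suppose that $X_{1,1}$ has finite variance and that the spectral measure of the centered process $(X_{1,t})_t$ has no atoms. Let $\delta>d_\infty$, $\eta>0$ and $Z=0$. For all large $T$, and then all large $N$, some matrix with $\lfloor\delta N\rfloor$ rows and some decoder satisfy
$$\Pr\big(\|\widehat X-X\|_F^2>\eta NT\big)\le\eta.$$

**Remark 4.4:** Weak mixing rules out spectral atoms. Thus, for fields of finite variance, a vanishing average error is attainable above $d_\infty$ in both cases of the dichotomy. We claim no converse for part 3.

Finally, we drop analyticity. Let the rows of $(X,U)$ be i.i.d. copies of $(x,u)$, where $\mathbb E\|x\|^2<\infty$, and let $Z$ have independent $\mathcal N(0,\sigma^2)$ entries. Following [3], define

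$$D(\delta,\sigma)=\limsup_{N\to\infty}\ \inf\ \frac1N\mathbb E\|\widehat X-X\|_F^2.$$

The infimum is over all decoders and all matrices with $M=\lfloor\delta N\rfloor$ rows and $\|A\|_F^2\le M$.

Write $[x]_a=\lfloor2^ax\rfloor$ entrywise, and let $\mathsf H$ denote entropy in bits. For integers $a\le b$, with $P$ the projection onto $V^\perp$, set

$$h_V(a,b)=\mathsf H\big([x]_b\mid[x]_a,[xP]_b,u\big),\qquad \bar g(V)=\lim_{\ell\to\infty}\frac1\ell\limsup_{a\to\infty}h_V(a,a+\ell).$$

**Theorem 4.4:** In this setting, let $\bar R=\sup_{V\ne0}\bar g(V)/\dim V$. The noise sensitivity $\sup_{\sigma>0}D(\delta,\sigma)/\sigma^2$ is finite if $\delta>\bar R$ and infinite if $\delta<\bar R$. If $(x,u)$ is piecewise analytic, then $\bar R=R$.

**Remark 4.5:** Even for $T=1$, this threshold can exceed the information dimension. Let the binary digits of $x$ be independent fair bits on a set of positions that has density zero but contains arbitrarily long runs, and zero elsewhere. The information dimension is zero, while $\bar R=1$.

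## V. Examples

In the first three examples the rows are i.i.d. A scalar is called *$\rho$-sparse* if it is drawn from a density with probability $\rho$ and is zero otherwise.

**Joint sparsity.** Let a row have a density on a fixed $r$-dimensional subspace with probability $\rho$, and vanish otherwise, where $r\ge1$. Then $R_T=\rho$ for all $T$ and $r$, although there are only $\rho r/T$ degrees of freedom per entry.

**Background and foreground.** Let $X_{i,t}=b_i+e_{i,t}$ with all terms independent, where $b_i$ is $\beta$-sparse and $e_{i,t}$ is $\rho$-sparse. Then

$$R_T=\max\Big\{\beta+(1-\beta)\rho^T,\ \ \rho+\frac{\beta(1-\rho^T)}{T}\Big\}\ \longrightarrow\ \max\{\beta,\rho\}.$$

To see this, note that by (VI.1) below the sum of two maximizers in (III.2) is a maximizer. The largest maximizer is therefore invariant under permutations of time, so it is $\mathbb R\mathbf 1$, $\mathbb R^T$ or $\mathbf 1^\perp$. The space $\mathcal T_1$ is spanned by the coordinate vectors at times when $e_{1,t}\neq0$, together with $\mathbf 1$ if $b_1\ne0$. The first two candidates thus give the displayed terms. The third does no better than $\mathbb R^T$, since intersecting a nonzero $\mathcal T_1$ with $\mathbf 1^\perp$ lowers its dimension by one.

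In a long video, the two components therefore cost the larger of their densities. If the background values are given as prior information, the rate drops to $\rho$.

**Changing support.** At each step, let a pixel keep its value with probability $1-\alpha$, and otherwise take a new independent $\rho$-sparse value, where $\alpha,\rho>0$. The stationary field is mixing, and $d_T=\rho(1+\alpha(T-1))$. For $\rho<1$, Theorem 4.3 gives $R_T\downarrow\alpha\rho$. By comparison, the joint support fills the image as $T$ grows, and the differences of consecutive frames have the larger density $\alpha\rho(2-\rho)$. For $\rho=1$ we always have $\mathbf 1\in\mathcal T_1$, so $R_T=1$. Both cases of the dichotomy therefore occur.

**A moving scene.** Let $X_{i,t}=s_{i-t}$, where the $s_j$ are i.i.d. with a density. Then $\mathcal T_N$ is the space of Toeplitz matrices. For $V\ne\mathbb R^T$, the elements of $\mathcal T_N[V]$ satisfy a nontrivial recurrence, so $g(V)=0$. Hence $R_T=1/T$, although no single frame is compressible.

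## VI. Proofs

### A. Proof of Theorem 4.1

**Lemma 6.1:** Let $\xi$ be piecewise analytic and let $F$ be an analytic map. Then $F(\xi)$ is piecewise analytic, and $\mathcal T(F(\xi))=DF(\xi)\mathcal T(\xi)$ almost surely. For every Borel map $\psi$,
$$\Pr\big(\psi(F(\xi))=\xi,\ DF(\xi)\text{ is not injective on }\mathcal T(\xi)\big)=0.$$

*Proof:* We may take each $\mathcal M_j$ connected. By analyticity, the rank of $F|_{\mathcal M_j}$ is maximal outside a closed null set. By the constant rank theorem, the remainder is covered by countably many charts in which $F$ is a coordinate projection onto an analytic submanifold. The projection of a law with a density has a density, which gives the first two claims. The set $\{\psi\circ F=\mathrm{id}\}$ meets each fiber in at most one point. By Fubini's theorem, it is null in every chart whose fibers have positive dimension. ∎

**Lemma 6.2:** Let $\mathcal T\subset\mathbb R^{N\times T}$ be a subspace, and define $m$ by (III.1). If $M<m$, then $H\mapsto AH$ is not injective on $\mathcal T$ for any $A$. If $M\ge m+T-1$ or $M\ge(m+1)\ln(1+mT)$, it is injective for almost every $A$.

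*Proof:* The map sends $\mathcal T[V]$ into a space of dimension $M\dim V$. This proves the first claim.

Suppose $M\ge m+T-1$. The unit-norm matrices of rank $r\ge1$ in $\mathcal T$ form a semialgebraic set. Send each one to its row space. The Grassmannian has dimension $r(T-r)$, and the fibers have dimension at most $mr-1$. For fixed $H$, the equation $AH=0$ imposes $Mr$ independent conditions on $A$. The pairs $(A,H)$ with $AH=0$ therefore form a semialgebraic set of dimension at most
$$r(T-r)+mr-1+MN-Mr\le MN-1.$$
Its projection onto $A$ is null.

For the logarithmic bound we use an argument of Flanders [18]. Let $\mathcal T'\subset\mathcal T$ be a subspace. For almost every $a\in\mathbb R^N$, the map $H\mapsto a^\top H$ on $\mathcal T'$ has the largest possible rank $r$. Denote its image by $V$ and its kernel by $\mathcal T''$. If $H\in\mathcal T''$ and $b^\top H\notin V$ for some $b$, then $a+sb$ gives rank greater than $r$ for small $s\neq0$, which is impossible. Hence $\mathcal T''\subset\mathcal T[V]$, and
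$$\dim\mathcal T''\le mr=m(\dim\mathcal T'-\dim\mathcal T'').$$
Each generic row thus multiplies the dimension of the kernel by at most $m/(m+1)$. After $M$ rows, this dimension is at most $mTe^{-M/(m+1)}<1$. ∎

Part 1 of the theorem follows by applying both lemmas to $\xi=(X,U)$ and $F(\xi)=(AX,U)$.

For part 2, split $A$ into its first $M-1$ rows $A'$ and its last row $a^\top$, and put $F'(\xi)=(A'X,U)$. Let $\mathcal M_j'\subset\mathcal M_j$ be the open subset on which $F'$ is an immersion, and let $\mathcal G=\bigcup_j\mathcal M_j'$. By Lemma 6.2 and Fubini's theorem, for almost every $A'$ we have $\xi\in\mathcal G$ almost surely on $\mathcal E$.

The fibers of $F'$ in $\mathcal G$ are countable, and distinct points of a fiber have distinct $X$. For fixed $\xi\in\mathcal G$, almost every $a$ therefore separates $\xi$ from the rest of its fiber. The exceptional pairs $(\xi,a)$ form a $\sigma$-compact set, so Fubini's theorem applies again. We conclude that, for almost every $A$, the map $F$ is injective on a Borel subset $\mathcal G_A$ of full measure in $\mathcal G$.

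By inner regularity, choose finitely many disjoint compact sets $\mathcal K_j\subset\mathcal M_j'\cap\mathcal G_A$ whose union $\mathcal K$ has probability at least $\Pr(\mathcal E)-\eta$. Suppose that $\xi_n\ne\xi_n'$ in $\mathcal K$ satisfy
$$\|F\xi_n-F\xi_n'\|/\|\xi_n-\xi_n'\|\to0.$$
Along a subsequence both sequences converge, and their limits agree by injectivity. They then lie eventually in the same $\mathcal K_j$. Their normalized differences accumulate at a unit tangent vector annihilated by $F$, a contradiction. So $F$ is bi-Lipschitz on $\mathcal K$.

Finally, take the union of such sets as $\eta\to0$. The inverse of $F$ on this $\sigma$-compact set is Borel and gives the decoder. ∎

### B. Proof of Theorem 4.2

**Lemma 6.3:** Under Assumption A, almost surely
$$\frac{\dim\mathcal T_N[V]}N\to g(V)=\inf_n\frac{\mathbb E\dim\mathcal T_n[V]}n\qquad\text{and}\qquad\frac mN\to R.$$
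The function $g$ is upper semicontinuous on each Grassmannian, and
$$g(V+V')+g(V\cap V')\ge g(V)+g(V'). \tag{VI.1}$$

*Proof:* By Lemma 6.1, restricting an element of $\mathcal T_{N+N'}$ to its first $N$ rows, or to its last $N'$ rows, gives an element of the corresponding space for that block. Hence $\dim\mathcal T_N[V]$ is a subadditive process, simultaneously for all $V$. Kingman's subadditive ergodic theorem gives the first limit.

The dimension $\dim\mathcal T_n[V]$ is upper semicontinuous in $V$. So are its expectation and the infimum $g$. Inequality (VI.1) follows from $\mathcal T[V]+\mathcal T[V']\subset\mathcal T[V+V']$ and $\mathcal T[V]\cap\mathcal T[V']=\mathcal T[V\cap V']$.

A maximizer in (III.2) shows that $\liminf m/N\ge R$. For the reverse inequality, fix $\eta>0$. For each $V$, semicontinuity and dominated convergence give an integer $n$ and a compact neighborhood $\mathcal O$ of $V$ with
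$$\frac1n\,\mathbb E\max_{V'\in\mathcal O}\dim\mathcal T_n[V']<g(V)+\eta.$$
This maximum is also a subadditive process, so its almost sure growth rate is below $g(V)+\eta$. Finitely many such neighborhoods cover the Grassmannians. Thus $\limsup m/N\le R+\eta$. ∎

Parts 1 and 2 now follow from Theorem 4.1.

For part 3 we use concatenation in the sense of Forney [19], together with two standard facts.

- A normalized Gaussian matrix with at least $C_0K\log(eN/K)$ rows has restricted isometry constant of order $2K$ at most $0.4$, with high probability [20].
- For such a matrix, $\ell_{2,1}$ minimization with Frobenius tolerance $\varepsilon'$ recovers every $K$-row sparse matrix to within $C\varepsilon'$, provided that the noise has norm at most $\varepsilon'$ [21].

Choose $\delta'\in(R,\delta)$, and then $\eta>0$ so small that $(\delta-\delta')N/2$ rows suffice in the first fact for $K=\lceil2\eta N\rceil$ and large $N$. By Lemma 6.3 and Theorem 4.1, there are an integer $n$, a matrix $A_0\in\mathbb R^{\lfloor\delta'n\rfloor\times n}$ and a compact set $\mathcal K$ with the following properties. A block of $n$ rows lies in $\mathcal K$ with probability greater than $1-\eta$, and $F_0(X,U)=(A_0X,U)$ has an $L$-Lipschitz inverse on $\mathcal K$.

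Apply $A_0$ to each complete block of $n$ consecutive rows. Use the remaining measurements for a matrix $A_1$ that has the restricted isometry property above and bounded operator norm. A Gaussian matrix has both properties, since its number of rows is proportional to $N$.

The first stage decodes block $j$ as a point $\xi\in\mathcal K$ minimizing $\|F_0\xi-(Y_j,U_j)\|$. Leftover rows are set to zero. Call the resulting signal estimate $\widetilde X$. If the true block lies in $\mathcal K$, its error is at most $2L\|Z_j\|_F$. By total ergodicity, with probability tending to one, at most $K$ rows lie outside such blocks. On this event,
$$X-\widetilde X=E+E',\qquad E\text{ is }K\text{-row sparse},\qquad\|E'\|_F\le2L\varepsilon.$$

Let $Y'$ be the measurements made by $A_1$. The second stage solves
$$\min_B\|B\|_{2,1}\quad\text{s.t.}\quad\|Y'-A_1\widetilde X-A_1B\|_F\le(1+2L\|A_1\|)\varepsilon,$$
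and returns $\widehat X=\widetilde X+B$. The second fact gives $\|B-E\|_F\le C\varepsilon$, which proves the error bound. The stacked matrix has bounded norm, so rescaling it only changes $C$.

For Remark 4.2, replace $\mathcal K$ in the first stage by an $(\varepsilon/\sqrt N)$-net of $\mathcal K$. This adds $O(\varepsilon)$ to $\|E'\|_F$, and we enlarge the tolerance accordingly. ∎

### C. Proof of Theorem 4.3

A shared matrix commutes with filtering in time. We show that the filters whose outputs can be recovered at a given rate form an ideal of $\mathbb R[z]$.

Identify $\mathbb R^T$ with the space $\mathcal P_T$ of polynomials of degree less than $T$. Let $W\subset\mathcal P_T$ be a subspace, and let the columns of $B$ be a basis of $W$. By Lemma 6.1,
$$f(W):=\lim_{N\to\infty}\frac{d(XB)}N=d_T-g_T(W^\perp).$$
The first expression does not depend on $T$, and the second does not depend on the basis. Stationarity gives $f(zW)=f(W)$. By Lemma 6.3, $f$ is lower semicontinuous and
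$$f(W+W')+f(W\cap W')\le f(W)+f(W').$$
In particular, $d_T=f(\mathcal P_T)$ is subadditive, so $d_\infty$ exists.

Fix $\delta$ and put $\phi(W)=f(W)-\delta\dim W$. Call $W$ *decodable* if $\phi(W)\le\phi(W')$ for every subspace $W'\subset W$. Then $R_T\le\delta$ exactly when $\mathcal P_T$ is decodable. Also, $W$ is decodable exactly when $zW$ is.

If $W$ is decodable and $W'$ is arbitrary, then
$$\phi(W+W')\le\phi(W')+\phi(W)-\phi(W\cap W')\le\phi(W').$$
Applying this twice shows that a sum of two decodable spaces is decodable. Hence $\mathcal P_T$ has a largest decodable subspace $W_T$, and
$$W_T+zW_T\subset W_{T+1}. \tag{VI.2}$$
A minimizer of $\phi$ among the subspaces of $\mathcal P_T$ exists and is decodable. It is thus contained in $W_T$, so $W_T$ is a minimizer as well.

**Lemma 6.4:** If $\delta>d_\infty$, there is a polynomial $p$, possibly constant, such that $p(0)\ne0$ and $W_T=p\,\mathcal P_{T-\deg p}$ for all large $T$.

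*Proof:* For large $T$ we have $\phi(\mathcal P_T)<0=\phi(0)$, so $W_T\ne0$. By (VI.2), $\bigcup_TW_T$ is a nonzero ideal. Let $p$ generate it, and choose $W=W_{T_0}$ containing $p$. If $z$ divided $p$, then $z^{-1}W$ would be decodable and $p/z$ would lie in the ideal. So $p(0)\ne0$.

Let $pq$ have maximal degree in $W$, and put $e=\deg q$. The decodable space $\sum_{j<n}z^jW$ lies in $p\,\mathcal P_{n+e}$. It contains $pz^j$ and $pqz^j$ for $0\le j<n$. When $n\ge e$, the polynomials $z^j$ and $qz^j$ include every degree from $0$ to $n+e-1$. Hence $p\,\mathcal P_{n+e}$ is decodable. This gives $p\,\mathcal P_{T-\deg p}\subset W_T$ for large $T$. The reverse inclusion holds because $p$ generates the ideal. ∎

*Part 1.* Monotonicity follows from (VI.2). For $T\ge\deg p$, deleting the last of $T+1$ columns is injective on matrices with rows in $V_p$, and it maps tangent vectors to tangent vectors. So $g_T(V_p)$ is nonincreasing and $\mu(p)$ exists. Taking $V=\mathbb R^T$ and $V=V_p$ in (III.2) gives the lower bound in (IV.1).

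Now let $\delta$ exceed the right side of (IV.1), and take $p$ from Lemma 6.4. If $p$ were nonconstant, then for large $T$ we would have $W_T^\perp=V_p$ and
$$\phi(\mathcal P_T)-\phi(W_T)=g_T(V_p)-\delta\deg p<0.$$
This contradicts the minimality of $W_T$. So $p$ is constant, and $R_T\le\delta$ for large $T$.

*Part 2.* We need the following standard fact, which is related to Furstenberg's proof of the Borel density theorem [22]. Recall that a measure-preserving map $\tau$ is weakly mixing if $\tau\times\tau$ is ergodic.

**Lemma 6.5:** Let $B$ be an invertible linear map of a finite-dimensional space. Let $E$ be a random subspace with $E\circ\tau=BE$, where $\tau$ is weakly mixing. Then $E$ is almost surely constant.

*Proof:* The dimension of $E$ is constant by ergodicity. After passing to an exterior power and complexifying, we may regard $E$ as a point of complex projective space. Let $F_r$ be the span of the eigenvectors whose eigenvalues have modulus $r$. By the Jordan form, for each $v\ne0$ there are $r$ and $j$ such that
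$$t^{-j}r^{-t}B^tv=\sum_{|\lambda|=r}(\lambda/r)^tv_\lambda+o(1),$$
where $Bv_\lambda=\lambda v_\lambda$ and the $v_\lambda$ are not all zero. Thus every projective limit point of a forward orbit lies in some $F_r$.

By Poincaré recurrence, $E$ is almost surely a limit point of its own orbit. So $E\subset F_r$, and $r$ is constant by ergodicity. On $F_r$, the map $B/r$ is unitary for a suitable inner product. The projective distance between two independent copies of $E$ is then invariant under $\tau\times\tau$, and hence constant. It is arbitrarily small with positive probability, so it is zero. ∎

Let $S$ be the time shift. Define $E_p^N$ as the space of arrays $H\in\mathbb R^{N\times\mathbb Z}$ such that $p(S)H=0$ and the restriction of $H$ to every finite time window lies in the tangent space of that window. By Lemma 6.1, the tangency condition becomes stronger as the window grows. Exchanging the infima over $N$ and $T$ therefore gives
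$$\mu(p)\deg p=\inf_N\frac{\mathbb E\dim E_p^N}{N}. \tag{VI.3}$$

Since $p(0)\ne0$, the shift is invertible on the finite-dimensional space $\ker p(S)$. Shifting the field replaces $E_p^N$ by $SE_p^N$. By Lemma 6.5, $E_p^N$ is deterministic and $S$-invariant. Factor $p=q_1\cdots q_k$ into real irreducible polynomials. The kernel of $q_j(S)$ on $E_p^N$ is $E_{q_j}^N$, so
$$\dim E_p^N\le\sum_j\dim E_{q_j}^N. \tag{VI.4}$$

For irreducible $q$, the scalar solutions of $q(S)v=0$ form a one-dimensional space over the field $\mathbb F=\mathbb R[z]/(q)$. Hence $E_q^N$ is an $\mathbb F$-subspace of $\mathbb F^N$. There are two cases.

- For some $q$, we have $E_q^N=\mathbb F^N$ for every $N$. Then $\mu(q)=1$, and $R_T=1$ for all $T$ by part 1.
- For every $q$, some $E_q^{N_0}$ satisfies a nontrivial $\mathbb F$-linear equation. By spatial stationarity and Lemma 6.1, any $N_0$ consecutive rows of an element of $E_q^N$ satisfy the same equation. These $N-N_0+1$ shifted equations are independent, so $\dim_{\mathbb F}E_q^N<N_0$. By (VI.3) and (VI.4), every $\mu(p)$ vanishes, and $R_T\to d_\infty$.

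Finally, $R_1\le d(X_{1,1})\le1-\Pr(X_{1,1}=0)$. An atom at zero therefore excludes the first case.

*Part 3.* Apply Lemma 6.4 at a rate $\delta'\in(d_\infty,\delta)$, and let $X'=p(S)X$. This field satisfies Assumption A, and its dimension function is $W\mapsto f(pW)$. Its rate for $T-\deg p$ signals is therefore at most $\delta'$ when $T$ is large. Since $AX'=p(S)Y$, Theorem 4.2 recovers these signals exactly with probability tending to one.

Let $\nu$ be the spectral measure. The functions $e^{ik\omega}p(e^{i\omega})$, $k\in\mathbb Z$, span a dense subspace of $L^2(\nu)$. Indeed, a function orthogonal to all of them vanishes almost everywhere off the finitely many zeros of $p$, and $\nu$ has no atoms. So a finite affine filter of $X'$ approximates $X_{i,t}$ with mean square error at most $\eta^2/4$.

Use this filter wherever it fits in the window, and use the mean on the remaining columns, whose number is bounded independently of $T$. Applied to the true $X'$, this estimator has expected squared error at most $\eta^2NT/2$ for large $T$. Markov's inequality completes the proof. ∎

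### D. Proof of Theorem 4.4

We control entropy one range of scales at a time, in the spirit of the local entropy averages of Hochman and Shmerkin [23]. Constants $C$ may depend on the law, on $T$ and on the rates, but not on $N$ or $\sigma$. Since dyadic partitions are nested, the chain rule gives
$$h_V(a,c)\le h_V(a,b)+h_V(b,c),\qquad a\le b\le c. \tag{VI.5}$$
In particular, the limit defining $\bar g(V)$ exists.

*Converse.* Suppose the noise sensitivity is finite. Fix $V$, let $b=a+\ell$ and take $\sigma=2^{-b}$. Let $\Gamma=([X]_a,[XP]_b,U)$. Then
$$Nh_V(a,b)\le I(X;Y\mid\Gamma)+\mathsf H([X]_b\mid Y,U).$$
For a nearly optimal matrix and decoder and large $N$, the integer entries of $[X]_b-[\widehat X]_b$ have bounded average second moment. The last term is therefore at most $CN$.

The matrix $\Xi=X-\mathbb E[X\mid\Gamma]$ has i.i.d. centered rows. Their variance is at most $T4^{-a}$ in every unit direction, and at most $T4^{-b}$ in unit directions orthogonal to $V$. Use an orthonormal basis adapted to $V$. The Gaussian bound on the differential entropy of $A\Xi+Z$, Jensen's inequality and $\|A\|_F^2\le M$ give
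$$I(X;Y\mid\Gamma)\le M(\ell\dim V+C).$$
Thus $h_V(a,a+\ell)\le\delta\ell\dim V+C$, and so $\bar R\le\delta$.

*A uniform entropy bound.* Now let $\bar R<\delta_0<\delta$. We claim that, for all $V\ne0$ and all $a\le b$,
$$h_V(a,b)\le\delta_0(b-a)\dim V+C. \tag{VI.6}$$
If two projections satisfy $\|P-P'\|\le2^{-\ell}$, then $[x]_a$ and $[xP']_{a+\ell}$ determine $[xP]_{a+\ell}$ up to $2^{C_T}$ possibilities, where $C_T$ depends only on $T$. For each $V$, choose $\ell$ and $a_0$ such that
$$h_V(a,a+\ell)+C_T\le\delta_0\ell\dim V\qquad\text{for }a\ge a_0.$$
Then $h_{V'}(a,a+\ell)\le\delta_0\ell\dim V'$ for all $V'$ near $V$ and all $a\ge a_0$. Add these bounds using (VI.5). The remaining scales cost at most $\mathsf H([x]_{a_0})+T\ell$, which is finite by the moment assumption. Compactness of the Grassmannians gives (VI.6).

Fix $\sigma\le1$, since larger $\sigma$ is handled by $\widehat X=0$. Choose $b$ with $2^{-b}\le\sigma<2^{1-b}$, and put $q=2^{-b}[x]_b$. For an orthonormal basis $(v_j)$ and integers $a_1\le\dots\le a_T\le a_{T+1}=b$, define
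$$c(q)=\big([\langle q,v_j\rangle]_{a_j}\big)_{j\le T},\qquad\Lambda=\sum_{j\le T}(b-a_j).$$
Let $V_r=\operatorname{span}(v_1,\dots,v_r)$, and let $P_r$ project onto $V_r^\perp$. The value $c(q)$ determines $[x]_{a_1}$ and every $[xP_r]_{a_{r+1}}$ up to boundedly many possibilities. Hence
$$\mathsf H(q\mid c(q),u)\le C+\sum_{r\le T}h_{V_r}(a_r,a_{r+1})\le\delta_0\Lambda+C. \tag{VI.7}$$

*The decoder.* Draw $A$ with independent $\mathcal N(0,1/(2N))$ entries, and let $Q=2^{-b}[X]_b$. For a suitable $C_1$, with probability tending to one we have $\|A\|_F^2\le M$ and
$$\|Q\|_F\le C_1\sqrt N,\qquad\|Y-AQ\|_F\le C_1\sigma\sqrt N.$$
Let $\pi$ be the conditional probability mass function of $Q$ given $U$. Among the lattice matrices satisfying these two inequalities, the decoder returns one that maximizes $\pi$. It returns zero if there is none.

Call a lattice matrix $Q'$ a *competitor* if $\|Q'\|_F\le C_1\sqrt N$ and $\pi(Q')\ge\pi(Q)$. The set of competitors is independent of $A$. Let $s_1\sqrt N\ge\dots\ge s_T\sqrt N$ be the singular values of $H=Q'-Q$. Let $a_j$ be the largest integer at most $b$ with $2^{-a_j}\ge s_j$. Choose $(v_j)$ from a fixed finite $2^{-b}$-net of orthonormal bases, close to the right singular vectors of $H$.

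Since $s_1\le2C_1$, the *type* $((a_j),(v_j))$ lies in a finite set that does not depend on $N$. Moreover, $\|Hv_j\|\le C2^{-a_j}\sqrt N$. With $c$ applied row by row, $c(Q')-c(Q)$ is therefore an integer array of $\ell_1$ norm at most $CN$. The set $\mathcal D$ of such arrays has at most $2^{CN}$ elements.

*Counting competitors.* Let $\pi_c$ be the conditional mass function of $c(Q)$ given $U$. The number of competitors of a given type is at most
$$\frac{\pi_c(c(Q))}{\pi(Q)}\sum_{\Delta\in\mathcal D}\frac{\pi_c(c(Q)+\Delta)}{\pi_c(c(Q))}.$$
Each summand has expectation at most one. Apply Markov's inequality to the sum, and apply the law of large numbers and (VI.7) to the first factor. With probability tending to one, every type has at most $2^{N(\delta_0\Lambda+C)}$ competitors.

A competitor can be returned only if $\|AH\|_F\le2C_1\sigma\sqrt N$. This event has probability at most
$$e^{2C_1^2N}\,\mathbb Ee^{-\|AH\|_F^2/(2\sigma^2)}=e^{2C_1^2N}\prod_j\Big(1+\frac{s_j^2}{2\sigma^2}\Big)^{-M/2}\le2^{CN-M\Lambda}.$$
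A union bound excludes all types with $\Lambda>C/(\delta-\delta_0)$. For the other types, $s_j\le C\sigma$ for all $j$. So $\|\widehat X-X\|_F^2\le C\sigma^2N$ with probability tending to one.

The exceptional event contributes $o(N)$ to the expected error, because $\|\widehat X\|_F^2\le C_1^2N$ and $\|X\|_F^2/N$ is uniformly integrable. Averaging over the matrices with $\|A\|_F^2\le M$ gives $D(\delta,\sigma)\le C\sigma^2$.

*The analytic case.* For $\delta>R$, use Theorem 4.2 with $\varepsilon=2\sigma\sqrt{MT}$, and project the output onto a ball of radius $C\sqrt N$. This gives finite noise sensitivity, so $\bar R\le R$.

Conversely, (VI.5) implies
$$\bar g(V)\ge\limsup_{b\to\infty}\frac{h_V(0,b)}b\ge\limsup_{b\to\infty}\frac{\mathsf H([x]_b\mid xP,u)}b.$$
Condition further on the chart in the proof of Lemma 6.1 for the map $(x,u)\mapsto(xP,u)$. Then $x$ has a density on a fiber of dimension $k=\dim(\mathcal T_1\cap V)$, so its quantized entropy is at least $kb-o(b)$. Fatou's lemma gives $\bar g(V)\ge g(V)$, and hence $\bar R\ge R$. ∎

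## VII. Conclusion

We have found the optimal rate of a shared measurement matrix for piecewise analytic signals with stationary, totally ergodic rows, with no joint support assumed. For signals that are also stationary in time, sharing the matrix has a cost in the limit only through persistent linear modes. Sparse, weakly mixing signals incur no such cost. For i.i.d. rows of finite variance, a subspace formula also gives the noise sensitivity threshold without analyticity.

Our decoders use the signal law, and their constants are not explicit. It remains to attain these rates with a practical decoder, and to bound how quickly $R_T$ converges under quantitative mixing assumptions.
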